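\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{Distributional Information Embedding by Rotation:\\ A Short Proof of the Min-Max Watermarking Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula of He, Liu, Wang, Mao and Bu for the smallest decoding error of a multi-bit watermark under constraints on distortion and worst-case false alarm. Huang, Tian and Narayanan showed that the original achievability argument fails, and established the formula with two new constructions. We replace these constructions by a rotation. Texts are arcs of a circle, the key is a uniform point, and the message rotates that point. The error is then read off from the intersection of two intervals with a common endpoint. The proof covers every text distribution, token length and number of messages, uses no outside result, and yields a finite key alphabet with a deterministic decoder that does not depend on the model. The same rotation achieves the entropy rate for i.i.d.\ tokens with an i.i.d.\ key.
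\end{abstract}

\section{Introduction}

A multi-bit watermark hides a message in the randomness with which a large language model (LLM) samples its output. A holder of the key should be able to recover the message, and should rarely find a message in human writing. The distribution of the generated text should meanwhile stay close to that of the model.

He, Liu, Wang, Mao and Bu \cite{source} formalized this task as \emph{distributional information embedding}. Their main finite-length result \cite[Thm.~4]{source} concerns $m$ messages and worst-case false alarm at most $\alpha$. It states that the min-max decoding error is
\begin{equation}\label{eq:B}
 \sum_x\Big(P(x)-\frac{\alpha}{m}\Big)_+ ,
\end{equation}
minimized over the text distributions $P$ that the distortion constraint allows. This extends the zero-bit results of \cite{bhuang,zerobit}. They also identify the entropy as the largest rate for independent and identically distributed (i.i.d.) tokens.

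The difficult half of \eqref{eq:B} is achievability, because a single key distribution must serve all the messages. Huang, Tian and Narayanan \cite{htn} found that the scheme in \cite{source} is invalid in general, and gave two optimal constructions, assuming that $m$ is at most the number of texts. Their first construction splits $P$ into three parts. A greedy algorithm writes one part as a combination of binary vectors with $m$ ones, and each term is spread over $m!$ keys. The next part is allocated in layers, and the last repairs the key marginal. Their second construction introduces pseudo-tokens; it is more direct but has a larger key set. These are the closest earlier proofs that we know. He et al.\ \cite{tradeoffs} attain \eqref{eq:B} for a restricted range of $m$ with a randomized decoder, and up to a residual error with a deterministic one.

In this paper, we lay out the texts as arcs of lengths $P(x)$ on a circle of circumference one, and take a uniform point as the key. To embed message $j$, we rotate the key back by $j/m$ and output the text on which it lands. The decoder declares $j$ if this rotation puts the key less than $\alpha/m$ past the start of the observed text's arc. Rotation preserves the uniform distribution, so no decomposition, pseudo-token or repair of marginals is needed.

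The encoder is a known idea. Inverse transform sampling was used for watermarking by Kuditipudi et al.\ \cite{kuditipudi}, and message-dependent cyclic shifts were used, token by token, in the DISC scheme of Kordi Boroujeny et al.\ \cite{disc}. ArcMark \cite{arcmark} also encodes messages on a circle. Reading consecutive intervals at equally spaced points is systematic sampling \cite{madow}, and the cyclic Latin square of \cite[Remark~1]{source} is a version with equal arcs. For $m=1$, an optimal scheme with a continuous key appears in \cite[Thm.~2]{common}. What we add is that the cyclic shift, applied to whole texts and paired with the decoder above, is exactly optimal for every $m$. The results are as follows.
\begin{itemize}
\item \textbf{Asymptotic analysis for i.i.d.\ tokens}: We recover the optimal rate and the error bound of \cite[Thm.~3]{source}. The rate condition stated there needs a vanishing back-off, and we show that this cannot be omitted.
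\item \textbf{Finite-length analysis for arbitrary tokens}: We prove \cite[Thm.~4]{source} in full. This is our main contribution. The whole proof is Appendix~\ref{app:main}, which can be read without the asymptotic analysis.
\end{itemize}

\section{Problem Formulation}

\paragraph{Embedding with Side Information}
We use the model of \cite{source}. A \emph{text} is a sequence of $T$ tokens from a finite alphabet $\calX$, so there are $N=|\calX|^T$ texts. The LLM has output distribution $Q$ on $\calX^T$. We abbreviate the text $X^T$ to $X$, and the auxiliary sequence $\zeta^T$, or \emph{key}, to $\zeta$. The key space is chosen by the designer. Any finite key space can be labeled by elements of $\calZ^T$ for a large enough finite $\calZ\subset\mathbb{Z}$. We write $[m]=\{1,\dots,m\}$, $[0:m]=\{0\}\cup[m]$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Logarithms are natural.

\begin{definition}[Watermarking Scheme]
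An $(m,T)$ scheme consists of joint distributions $\bbP_1,\dots,\bbP_m$ of $(X,\zeta)$, which the encoder chooses knowing $Q$, and a decoder $\gamma(x,\zeta)\in[0:m]$. The output $0$ means ``unwatermarked.'' The rate is $R=(\log m)/T$.
\end{definition}

\begin{assumption}[Secrecy]\label{ass}
The distributions $\bbP_1,\dots,\bbP_m$ have a common text marginal $P$ and a common key marginal $P_\zeta$.
\end{assumption}

All schemes are required to satisfy this assumption. For a given divergence $\sD$, a scheme is \emph{$d$-distorted} if $\sD(P,Q)\le d$, and \emph{distortion-free} if $P=Q$.

\paragraph{Detection and Decoding}
The $j$-th error is
\[
 \beta_j=\bbP_j\big(\gamma(X,\zeta)\ne j\big),\qquad j\in[m].
\]
Human text is independent of the key and may have any distribution. The false alarm probability is linear in that distribution, so it is largest at a point mass. Thus the worst-case false alarm is at most $\alpha$ if and only if
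\begin{equation}\label{eq:FA}
 P_\zeta\big(\gamma(x,\zeta)\ne0\big)\le\alpha\quad\text{for every text }x .
\end{equation}
We allow any $\alpha\in(0,1]$; the value $1$ imposes no constraint.

\paragraph{Arcs}
Let $\bbT=\mathbb{R}/\mathbb{Z}$. For a real interval $J$, let $a+J\subset\bbT$ be its translate modulo $1$. Given a distribution $P$ on a finite ordered set, put $a_x=\sum_{y<x}P(y)$. The sets $a_x+[0,P(x))$ partition $\bbT$. We call them the \emph{arcs of $P$}.

\section{Asymptotic Results with IID Tokens}

In this section the text marginal is a product $P=p^{\otimes T}$, where $p$ is a fixed distribution on $\calX$ with entropy $\sH(p)$. The distortion-free case is $Q=p^{\otimes T}$. As in the construction of \cite[Thm.~3]{source}, text and key are coupled as whole sequences.

\subsection{Converse Result}

\begin{lemma}[Limits on the Rate]\label{lem:rate}
Consider $(m,T)$ schemes with text marginal $p^{\otimes T}$ and average error $\bar\beta=\frac1m\sum_j\beta_j$, and let $T\to\infty$.
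\begin{enumerate}
\item If $\liminf R>\sH(p)$, then $\bar\beta\to1$, whatever the false alarm probability.
\item If $p$ is not uniform on its support, \eqref{eq:FA} holds for a fixed $\alpha$, and $m=\lfloor\alpha e^{T\sH(p)}\rfloor$, then $\liminf\bar\beta\ge\frac12$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:rate} contains the proof. The first part is the strong-converse form of \cite[Lemma~1]{source}. The second shows that the condition $\frac1T\log\frac m\alpha\le\sH(p)$ of \cite[Thm.~3]{source} does not by itself permit vanishing error.

\subsection{Achievability Result}

A vanishing back-off from that condition suffices.

\begin{theorem}[Asymptotically Optimal Scheme]\label{thm:asymp}
Let $r$ be any distribution on a finite alphabet with $\sH(r)=\sH(p)$. If
\[
 \frac1T\log\frac m\alpha\le\sH(p)-T^{-1/4},
\]
then there is a scheme with text marginal $p^{\otimes T}$ and key marginal $r^{\otimes T}$ that satisfies \eqref{eq:FA} and has
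\[
 \max_{j\in[m]}\beta_j\le\exp\big(-\Omega(T^{1/2})\big).
\]
The implied constant depends only on $p$ and $r$.
\end{theorem}

Appendix~\ref{app:asymp} contains the proof, which rotates the arcs of the text distribution against those of the key distribution. Together with Lemma~\ref{lem:rate}, the theorem identifies $\sH(p)$ as the optimal rate for every fixed $\alpha$.

\section{Finite-Length Analysis}

We now fix $T$ and make no assumption on $Q$. The problem posed in \cite{source} is
\begin{equation}\label{eq:P1}\tag{P1}
 \min_{\gamma,\bbP_1,\dots,\bbP_m}\ \max_{j\in[m]}\beta_j
 \quad\text{s.t. \eqref{eq:FA} and }\sD(P,Q)\le d .
\end{equation}

\begin{theorem}[Min-Max Error; stated in {\cite[Thm.~4]{source}}]\label{thm:main}
For all $Q$, $m\ge1$, $T\ge1$, $\alpha\in(0,1]$ and $d\ge0$, the value of \eqref{eq:P1} is
\[
 \beta^*(m,T,\alpha,d)=\min_{P:\,\sD(P,Q)\le d}\ \sum_x\Big(P(x)-\frac\alpha m\Big)_+ .
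\]
This holds whether key spaces are arbitrary or are required to be finite.
\end{theorem}

The minimum over $P$ exists when the distortion ball is closed, as it is for total variation, KL divergence and Wasserstein distance. For any other $\sD$, the theorem holds with infima on both sides. The next theorem gives an optimal scheme for each $P$.

\begin{theorem}[Rotation Scheme]\label{thm:scheme}
Let $P$ be any distribution on $\calX^T$, with arcs $a_x+[0,P(x))$, and let $\zeta$ be uniform on $\bbT$. Under message $j\in[m]$, the encoder sets
\begin{equation}\label{eq:enc}
 X=x\iff \zeta\in a_x+\tfrac jm+\big[0,P(x)\big).
\end{equation}
The decoder is given by
\begin{equation}\label{eq:dec}
 \gamma(x,\zeta)=j\iff \zeta\in a_x+\tfrac jm+\big[0,\tfrac\alpha m\big),
\end{equation}
with $\gamma(x,\zeta)=0$ if no $j\in[m]$ qualifies. This scheme satisfies Assumption~\ref{ass} with text marginal $P$. It also satisfies \eqref{eq:FA}, and every $\beta_j$ equals \eqref{eq:B}.

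The same performance is attained with a key in the finite set $[0:m]^{\calX^T}$ that takes at most $2mN$ values, and a deterministic decoder that depends on neither $P$ nor $\alpha$.
\end{theorem}

Appendix~\ref{app:main} proves both theorems. The point is that the intervals in \eqref{eq:enc} and \eqref{eq:dec} start at the same place, so their intersection has length $P(x)\wedge\frac\alpha m$.

\begin{example}
Let $P=(0.5,0.3,0.2)$, $m=2$ and $\alpha=0.6$, so that $(a_1,a_2,a_3)=(0,0.5,0.8)$. The decoder outputs $1$ if the offset $\zeta-a_x$ lies in $[0.5,0.8)$, and $2$ if it lies in $[0,0.3)$. Take $\zeta=0.15$. Message $1$ produces text $2$, with offset $0.65$. Message $2$ produces text $1$, with offset $0.15$. Text $3$ has offset $0.35$ and would be declared unwatermarked. In general, message $j$ is lost exactly when $\zeta-j/2\in[0.3,0.5)$, which has probability $0.2$.
\end{example}

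Theorem~\ref{thm:scheme} takes the place of \cite[Thm.~5]{source}, whose construction was refuted in \cite{htn}. That statement also asserts that $N+1$ keys suffice when $m\le N$. No other construction can rescue this assertion, as we check in Appendix~\ref{app:keys}.

\begin{proposition}[$N+1$ Keys Do Not Suffice]\label{prop:keys}
Let $N=4$, $Q=(0.3,0.3,0.3,0.1)$, $m=3$ and $\alpha=0.9$. Every optimal distortion-free scheme uses at least six keys.
\end{proposition}

\section{Discussion and Future Works}

The rotation scheme makes concrete the link with arithmetic coding raised in \cite[Sec.~V]{source}. When texts are ordered lexicographically, the arc of $x$ is its arithmetic-coding interval. In the distortion-free case, \eqref{eq:enc} and \eqref{eq:dec} can therefore each be evaluated from $T$ next-token distributions, given exact real arithmetic.

The two forms of Theorem~\ref{thm:scheme} use the model in different places. On the circle, the key distribution is fixed and the decoder needs $P$. In the finite form, the decoder is fixed and the key distribution depends on $P$, as it does in \cite{source,htn}. Neither form is designed to survive edits to the text, which \eqref{eq:P1} does not model. It would be useful to have an equally simple optimal scheme for a formulation that does.

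\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:scheme}}\label{app:main}

\noindent\emph{a) Converse.}
This bound is due to \cite{source}; we prove it for the average error, as in \cite{tradeoffs}. Take any scheme with text marginal $P$ that satisfies \eqref{eq:FA}, and put $s_j(x)=\bbP_j(X=x,\ \gamma(x,\zeta)=j)$. By Assumption~\ref{ass},
\[
 s_j(x)\le P(x)\qquad\text{and}\qquad s_j(x)\le P_\zeta\big(\gamma(x,\zeta)=j\big).
\]
Averaging each inequality over $j$ and using \eqref{eq:FA} gives $\frac1m\sum_js_j(x)\le P(x)\wedge\frac\alpha m$. Since $\beta_j=1-\sum_xs_j(x)$,
\begin{equation}\label{eq:conv}
 \max_j\beta_j\ \ge\ \frac1m\sum_j\beta_j\ \ge\ 1-\sum_x\Big(P(x)\wedge\frac\alpha m\Big)=\sum_x\Big(P(x)-\frac\alpha m\Big)_+ .
\end{equation}

\medskip
\noindent\emph{b) Achievability.}
For fixed $j$, the sets in \eqref{eq:enc} are the arcs of $P$ rotated by $j/m$, so they partition $\bbT$. Hence $X$ is well defined and has distribution $P$. The key is uniform under every message, so Assumption~\ref{ass} holds.

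For fixed $x$, the $m$ sets in \eqref{eq:dec} have length $\alpha/m\le1/m$ and start $1/m$ apart, so they are disjoint. Hence $\gamma$ is well defined and $P_\zeta(\gamma(x,\zeta)\ne0)=\alpha$, which gives \eqref{eq:FA}.

For fixed $x$ and $j$, the sets in \eqref{eq:enc} and \eqref{eq:dec} have the same starting point, so the shorter lies inside the longer. Hence $s_j(x)=P(x)\wedge\frac\alpha m$, and $\beta_j=\sum_x(P(x)-\frac\alpha m)_+$ for every $j$.

\medskip
\noindent\emph{c) Finite key alphabet.}
Following \cite[Sec.~4]{htn}, replace $\zeta$ by its table of decisions $\zeta'=(\gamma(x,\zeta))_{x\in\calX^T}$, and decode by $\gamma'(x,\zeta')=\zeta'_x$. This decoder depends on neither $P$ nor $\alpha$. The new key is a function of $\zeta$ alone, so its distribution is the same for all messages. Since $\gamma'(x,\zeta')=\gamma(x,\zeta)$, no error probability changes. The endpoints of the $mN$ sets in \eqref{eq:dec} cut $\bbT$ into at most $2mN$ half-open arcs, and $\zeta'$ is constant on each.

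\medskip
Parts b) and c) prove Theorem~\ref{thm:scheme}. They show that \eqref{eq:conv} is attained for every $P$, and minimizing over $\sD(P,Q)\le d$ proves Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Let $S=-\log P(X)$ with $X\sim P=p^{\otimes T}$. This is a sum of $T$ bounded i.i.d.\ variables with mean $\sH(p)$. Put $\lambda=T^{1/4}$. If $-\log P(x)\le\log\frac m\alpha-\lambda$, then $P(x)-\frac\alpha m\ge(1-e^{-\lambda})P(x)$. Therefore \eqref{eq:conv} gives
\[
 \bar\beta\ \ge\ (1-e^{-\lambda})\,\Pr\Big(S\le\log\frac m\alpha-\lambda\Big).
\]
For the first part, take $\alpha=1$. The probability tends to $1$ by the law of large numbers. In the second part, the summands have positive variance, and $\log\frac m\alpha-\lambda=T\sH(p)+o(\sqrt T)$. The probability tends to $\frac12$ by the central limit theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:asymp}}\label{app:asymp}

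\noindent\emph{a) Construction.}
Delete the symbols to which $r$ gives probability zero. Let $I_x=a_x+[0,P(x))$ be the arcs of $P=p^{\otimes T}$, and let $J_z$ be the arcs of $P_\zeta=r^{\otimes T}$, which are all nonempty. Draw $U$ uniformly from $\bbT$. Under message $j$, define $\zeta$ and $X$ by
\[
 U\in J_\zeta,\qquad U-\tfrac jm\in I_X .
\]
The marginals are $P_\zeta$ and $P$ for every $j$. Put $\delta=\alpha/(3m)$ and $W_{x,j}=a_x+\frac jm+(-\delta,2\delta)$. Let $\gamma(x,z)=j$ if $J_z\subset W_{x,j}$, and $\gamma(x,z)=0$ if there is no such $j\in[m]$. For fixed $x$, the sets $W_{x,j}$ are disjoint and have total length $\alpha$. Thus $\gamma$ is well defined, and \eqref{eq:FA} holds because $\gamma(x,\zeta)\ne0$ forces $U\in\bigcup_jW_{x,j}$.

\medskip
\noindent\emph{b) Error probability.}
Suppose that the message is $j$ and that both $I_X$ and $J_\zeta$ have length at most $\delta$. Then $U\in a_X+\frac jm+[0,\delta)$ and $J_\zeta\subset U+(-\delta,\delta)\subset W_{X,j}$, so decoding is correct. Hence
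\begin{equation}\label{eq:two}
 \beta_j\le\Pr\big(P(X)>\delta\big)+\Pr\big(P_\zeta(\zeta)>\delta\big).
\end{equation}
The rate condition gives $-\log\delta\le T\sH(p)-t$ with $t=T^{3/4}-\log3$, which is positive for $T\ge2$. Each of $-\log P(X)$ and $-\log P_\zeta(\zeta)$ is a sum of $T$ independent variables with mean $\sH(p)$ and values in $[0,L]$, for some $L>0$ depending only on $p$ and $r$. By Hoeffding's inequality \cite{hoeffding}, such a sum falls at least $t$ below its mean with probability at most $\exp(-2t^2/(TL^2))$. Both terms of \eqref{eq:two} are therefore at most $\exp(-\Omega(T^{1/2}))$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:keys}}\label{app:keys}

Here $\alpha/m=0.3$, so an optimal scheme has zero error by Theorem~\ref{thm:main}. Take one with finitely many keys, discard the keys of probability zero, and put $K_{x,j}=\{z:\gamma(x,z)=j\}$. Under $\bbP_j$, the event $X=x$ implies $\zeta\in K_{x,j}$ almost surely, so $P_\zeta(K_{x,j})\ge Q(x)$.

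For $x\le3$, the sets $K_{x,1},K_{x,2},K_{x,3}$ are disjoint and have total probability at most $0.9$ by \eqref{eq:FA}. Each therefore has probability exactly $0.3$, and the events $X=x$ and $\zeta\in K_{x,j}$ coincide $\bbP_j$-almost surely. The remaining keys produce $X=4$. Thus $X=\varphi_j(\zeta)$ under $\bbP_j$ for some function $\varphi_j$. In particular, every key $z$ has probability at most $Q(\varphi_1(z))\le0.3$.

The three sets $\varphi_j^{-1}(4)\subset K_{4,j}$ are disjoint and have probability $0.1$ each, so together they contain at least three keys. The remaining probability $0.7$ requires at least three more. \hfill$\square$

\end{document}
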